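# Overlap and the Speed of Mobile Gossip in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise averaging is studied for $n$ agents, each confined to a connected region of the plane or torus, when no agent performs more than a constant multiple of its share of the exchanges. For every such system of regions, the optimal averaging time at constant accuracy is determined up to constant factors. It equals $n^2$ times a congestion parameter of the graph that records which agents can meet. The lower bound allows memory, coordination and knowledge of the values, while the upper bound is attained without memory. The speed-up over a static grid is shown to be at most a constant times the spectral radius of this graph. Averaging in $O(n)$ exchanges therefore requires that a constant fraction of all pairs can meet. Finally, a square grid of $n$ static agents is assisted by at most $m$ mobile agents, each able to meet fewer than $d$ other mobile agents, where $1\le d\le m\le n$. The best possible speed-up is shown to be $\Theta(\min\{m,d^{2/3}n^{1/3}\})$.

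## I. Introduction

In a gossip algorithm, agents compute the mean of their values by repeatedly averaging in pairs. This is robust but slow in two dimensions: a static grid of $n$ agents needs order $n^2$ exchanges [2]. Mobility is known to increase the throughput of wireless networks [3], and Sarwate and Dimakis [1] asked which forms of it help gossip and how many mobile agents are needed. They found that $m$ fully mobile agents gain a factor $m$, that horizontal motion gains nothing, and that a mixture of horizontal and vertical motion gains a factor $n$. They attributed the gains to overlap between the agents' paths. Their bounds use a partition or a flow chosen by hand for each example, so they do not show whether overlap is necessary, or how much of it is. We answer these questions for all connected mobility regions in the plane.

**Main Results:** We assume throughout that the exchanges are shared evenly among the agents, up to a constant factor. Our first result is that the optimal averaging time at constant accuracy is $\Theta(n^2K)$, where $K$ measures the congestion of the best flow in the overlap graph. Thus a flow argument always gives the right order in the plane. Memory, central control and knowledge of the values improve it by at most a constant. On a lattice covered by static agents, independent memoryless motion attains the optimum.

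Our second result is that overlap is necessary. After any $s$ agents are set aside, the speed-up over the grid is $O(s+\rho)$, where $\rho$ is the spectral radius of the overlap matrix of the others.

Our third result is the exact trade-off between the number of mobile agents on a grid and their overlap with each other. In particular, mobile agents that can never meet one another can gain a factor of order $n^{1/3}$, and no more.

The closest earlier work concerns fastest mixing Markov chains [4], [5]. On general graphs, vertex expansion determines the optimal spectral gap up to a square and a logarithm [6]. Biswal, Lee and Rao [7] bounded eigenvalues using flows and vertex weights. Spalding-Jamieson [8] proves that the optimal gap is $O(1/n)$ for planar graphs and $O(k/n)$ for $k$-ply systems of discs.

Intersection graphs of arbitrary connected planar regions are called string graphs. Building on Matoušek [9], Lee [10] gave separators of size $O(\sqrt E)$ for string graphs with $E$ edges, and eigenvalue bounds in terms of the maximum degree. A flaw was later found in his argument, and [11] gives a corrected proof of the separator theorem. For mobile agents that cannot meet, separators bound the speed-up only by $O(\sqrt n)$, and the maximum degree can be of order $n$.

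We use the framework of [7], [9], [10], but prove everything we need from it. Other borrowed ideas are credited where they appear.

## II. Network model and preliminaries

### A. Time model

Time is divided into slots, with at most one exchange per slot. There are $n\ge3$ agents, and agent $i$ holds a real number $x_i(t)$. An exchange replaces the values of two agents by their mean. With $\bar x$ the initial average, the averaging time is
$$
T_{\rm ave}(\epsilon)=\sup_{x(0)\ne0}\ \inf\Big\{t:\ \mathbb P\big(\|x(t)-\bar x\mathbf 1\|\ge\epsilon\|x(0)\|\big)\le\epsilon\Big\}.
$$
We always take $0<\epsilon\le1/4$. The *speed-up* is $n^2/T_{\rm ave}(1/4)$. The letters $c,C$ denote positive absolute constants. For a function $f$ on the agents, $\operatorname{Var}f$ is its variance under the uniform distribution.

### B. Network and mobility model

Each agent $i$ has a *footprint* $F_i$, which is a nonempty connected open subset of the torus. The plane is a special case, since it is homeomorphic to an open subset of the torus. Two agents *overlap* if their footprints intersect, and only overlapping agents can exchange. The *overlap graph* $\Gamma$ joins the overlapping pairs. Both networks of [1] fit this description.

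1. On the lattice torus, agent $i$ stays in a connected set of sites $R_i$ and can communicate with agents on the same or an adjacent site. Let $F_i$ be the union of the open discs of radius $0.6$ about the sites of $R_i$.
2. In the geometric model, agent $i$ stays in a connected set $R_i$ and can communicate over distances less than $r$. Let $F_i$ be the open $r/2$-neighborhood of $R_i$.

We assume that $\Gamma$ is connected, since otherwise $T_{\rm ave}=\infty$.

A *route* is a simple path in $\Gamma$, possibly a single agent. A *flow* is the law of a random route $P$ whose endpoints $I,J$ are independent uniform agents. Define
$$
N_{uv}=\mathbb P(u\in P,\ v\in P),\qquad K=\min_{\text{flows}}\lambda_{\max}(N).
$$
Writing $\omega(P)=\sum_{v\in P}\omega_v$, we have $\omega^TN\omega=\mathbb E\,\omega(P)^2$. A constant vector $\omega$ gives
$$
K\ \ge\ \min_{\text{flows}}\frac{\mathbb E|P|^2}{n}\ \ge\ \frac1n,\tag{1}
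$$
where $|P|$ is the number of agents on $P$.

## III. Algorithm and main results

### A. The algorithm

A *strategy* chooses an overlapping pair in each slot, or stays idle. It may be random and may depend on the entire past, including the values. It is *memoryless* if its choices are i.i.d. with a law that does not depend on the values.

A strategy has *load* $\kappa$ if, for every initial vector and every $t$, each agent takes part in at most $\kappa\lceil t/n\rceil$ exchanges in expectation during the first $t$ slots. Some such limit is needed. Without it, one fully mobile agent could perform every exchange and finish in $O(n)$ slots.

In *standard gossip* [1], the agents move, and then a uniformly chosen agent averages with a uniformly chosen current neighbor, if it has one. This has load $7$ under any mobility. Indeed, the neighbors of an agent $i$ fall into at most six classes of mutual neighbors, given by sites or by $60^\circ$ sectors. Each member of a class of size $k$ has at least $k$ neighbors, so the class calls $i$ with probability at most $1/n$.

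Following [1], mobility is *agent-based* if each agent $i$ independently draws its location in every slot from a fixed distribution $\mu_i$ on $R_i$.

### B. Main results

For connected footprints and strategies of bounded load, we prove the following.

- The optimal value of $T_{\rm ave}(1/4)$ is $\Theta(n^2K)$. Among memoryless strategies, the optimal value of $T_{\rm ave}(\epsilon)$ is $\Theta(n^2K\log\epsilon^{-1})$ (Theorems 1 and 3).
- If every lattice site has a static agent, this order is attained by agent-based mobility and a local rule (Theorem 4).
- For every set $S$ of agents, the speed-up is $O(|S|+\rho_S)$, where $\rho_S$ is the spectral radius of the overlap matrix outside $S$ (Theorem 2).
- Let $1\le d\le m\le n$. If at most $m$ mobile agents are added to the static square lattice, each overlapping fewer than $d$ other mobile agents, the best speed-up is $\Theta(\min\{m,d^{2/3}n^{1/3}\})$ (Theorem 5).

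## IV. Upper and lower bounds on convergence time

### A. Convergence analysis

An exchange between $i$ and $j$ applies the orthogonal projection
$$
W^{(i,j)}=\mathrm{Id}-\tfrac12(e_i-e_j)(e_i-e_j)^T.
$$
For symmetric weights $p$, put $\mathcal D_p(f)=\sum_{\{i,j\}}p_{ij}(f_i-f_j)^2$. A memoryless strategy that picks $\{i,j\}$ with probability $p_{ij}$ has spectral gap
$$
g=\min_{f\text{ nonconstant}}\frac{\mathcal D_p(f)}{2n\operatorname{Var}f}.
$$
The argument of Boyd et al. [2] gives
$$
\frac{\log\epsilon^{-1}}{4g}\le T_{\rm ave}(\epsilon)\le\Big\lceil\frac{3\log\epsilon^{-1}}{g}\Big\rceil.\tag{2}
$$
For the upper bound, the expected squared error contracts by a factor $1-g$ per slot, and Markov's inequality applies. For the lower bound, start from a centered unit minimizer $v$. Success at time $t$ forces $(1-g)^t=\mathbb E\langle v,x(t)\rangle\le2\epsilon$, and a trace computation gives $g\le1/(n-1)\le1/2$.

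For other strategies we use an inequality for products of projections, which appears in Sen [12].

**Lemma 1.** *If $x(0)=f$ and the exchanges up to time $t$ are $\{i_s,j_s\}$, then*
$$
\|x(t)-f\|^2\le\tfrac12\sum_s(f_{i_s}-f_{j_s})^2.
$$

*Proof.* For $W=W^{(i,j)}$, the decomposition $f-Wx=(f-Wf)+W(f-x)$ is orthogonal. Hence $\|f-Wx\|^2\le\frac12(f_i-f_j)^2+\|f-x\|^2$. Now use induction. ∎

### B. Lower bounds

We construct one initial vector that is slow for every strategy. Given weights $\omega_v\ge0$, assign length $\omega_u+\omega_v$ to each edge $uv$ of $\Gamma$, and let $\delta$ be the resulting path distance. Call $f$ *admissible* if $|f_u-f_v|\le\omega_u+\omega_v$ on every edge.

**Lemma 2.** *There are weights $\omega\ge0$ with $\|\omega\|=1$ and $\mathbb E\,\delta(I,J)^2\ge K/2$.*

*Proof.* The value $\lambda_{\max}(N)$ is the maximum of $\operatorname{tr}(YN)$ over positive semidefinite $Y$ of trace one. By the minimax theorem, some such $Y$ has $\operatorname{tr}(YN)\ge K$ for every flow. Put $\omega_v=\sqrt{Y_{vv}}$. Since $Y_{uv}\le\omega_u\omega_v$ and $N_{uv}\ge0$, every flow has $\mathbb E\,\omega(P)^2\ge K$.

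Take a flow along shortest routes. Then $\omega(P)\le\delta(I,J)$ when $I\ne J$, and the event $I=J$ contributes $n^{-2}$. By (1), $n^{-2}\le K/2$. ∎

We next turn large distances into an admissible function of large variance. Say that two routes *touch* if an agent of one equals or overlaps an agent of the other. The following lemma is proved in the Appendix.

**Lemma 3.** *Let $k\ge4$ agents have a connected overlap graph. Fix an agent $o$ and, for each agent $i$, a route $P_i$ from $o$ to $i$. There is a partition of the agents into sets $X,Y$, each of size at least $k/4$, and there are at most six of the routes $P_i$, such that every route from $X$ to $Y$ touches one of them.*

**Proposition 1.** *For all weights $\omega\ge0$, some admissible $f$ has $\operatorname{Var}f\ge10^{-5}\,\mathbb E\,\delta(I,J)^2$.*

Statements of this type go back to Rabinovich [13], and Lee [10] approaches them for string graphs through random partitions. Lemma 3 permits a direct proof.

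*Proof.* Let $\sigma^2$ be the largest variance of an admissible function. Distance functions are admissible, so $\sigma=0$ implies $\delta\equiv0$. Otherwise rescale $\omega$ so that $\sigma=1$. We must show that $\mathbb E\,\delta^2\le10^5$.

Delete every edge incident to an agent of weight greater than $21$. Let $\Gamma'$ be the remaining graph and $\delta'\ge\delta$ its distance, which is infinite between components. Its edges have length at most $42$. We claim that
$$
|X|,|Y|\ge n/20\quad\Longrightarrow\quad\delta'(X,Y)\le20.\tag{3}
$$
The function $\min\{\delta'(\cdot,X),21\}$ is admissible, because every deleted edge is longer than $21$. Its variance is at least $|X||Y|n^{-2}\min\{\delta'(X,Y),21\}^2$ and at most $1$. This proves (3). If $n\le20$, applying (3) to singletons finishes the proof, so assume $n>20$.

Some component of $\Gamma'$ has at least $n/20$ agents, since otherwise the components could be grouped into two sets violating (3). By (3), this component has more than $19n/20$ agents. It contains no agent of weight greater than $21$, so it is an induced subgraph of $\Gamma$.

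Fix $o$ in this component and put $\phi=\delta'(o,\cdot)$. Let $a$ be the least number such that $\phi\le a$ at $n/20$ or more agents. Fewer than $n/20$ agents have $\phi<a$, and by (3) fewer than $n/20$ have $\phi>a+20$. Thus $M=\{a\le\phi\le a+20\}$ omits fewer than $n/10$ agents.

Apply Lemma 3 to the component, using shortest routes from $o$. The resulting sets $X,Y$ each have more than $19n/80$ agents. By (3), fewer than $n/20$ agents are at $\delta'$-distance greater than $20$ from $Y$. Hence more than $7n/80$ agents $u\in X\cap M$ have a route in $\Gamma'$ of length at most $20$ to $Y$.

Each such route touches one of the six shortest routes. So $u$ is within distance $62$ of an agent $v$ on that shortest route, and $a-62\le\phi(v)\le a+82$. Two agents on the same shortest route with $\phi$ in this interval are within distance $144$. By the pigeonhole principle, there is a set $B$ of at least $n/70$ agents with $\delta$-diameter at most $62+144+62=268$.

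The function $f=\delta(\cdot,B)$ is admissible and vanishes on $B$. Cauchy–Schwarz gives $(\mathbb Ef_I)^2\le\frac{69}{70}\mathbb Ef_I^2$, so $\mathbb Ef_I^2\le70\operatorname{Var}f\le70$. Since $\delta(i,j)\le f_i+f_j+268$,
$$
\mathbb E\,\delta(I,J)^2\le(2\sqrt{70}+268)^2<10^5.\qquad∎
$$

**Theorem 1.** *For connected footprints, every strategy of load $\kappa$ satisfies*
$$
T_{\rm ave}(\epsilon)\ge c\,n^2K/\kappa.
$$
*For memoryless strategies the right side may be multiplied by $\log\epsilon^{-1}$.*

*Proof.* Lemma 2 and Proposition 1 give a unit vector $\omega$ and a centered $f$ with $\operatorname{Var}f\ge cK$ and
$$
\tfrac12(f_i-f_j)^2\le\omega_i^2+\omega_j^2\quad\text{for all overlapping }i,j.
$$
Start from $x(0)=f$. Lemma 1 and the load condition give $\mathbb E\|x(t)-f\|^2\le\kappa\lceil t/n\rceil$.

Let $T=T_{\rm ave}(\epsilon)$, which we may assume finite. The error never increases, so $\|x(T)\|\le\|f\|/2$ with probability at least $1/2$. Therefore
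$$
\kappa\lceil T/n\rceil\ge\|f\|^2/8\ge cnK.
$$
To remove the ceiling, consider a centered initial vector with entries $\pm1$ and at most one zero. At most $2t$ entries change in $t$ slots, so $T\ge3(n-1)/8\ge n/4$. Hence $\lceil T/n\rceil\le4T/n$, which proves the first claim.

A memoryless strategy has $\sum_jp_{ij}\le\kappa/n$ for each $i$. Thus $\mathcal D_p(f)\le2\kappa/n$ and $g\le C\kappa/(n^2K)$. Apply (2). ∎

To bound $K$ by overlap we need a second topological fact, also proved in the Appendix. It is a form of the crossing argument of [7], [9].

**Lemma 4.** *Two independent routes drawn from the same flow touch with probability at least $1/3486$.*

For a set $S$ of agents, let $A^S$ be the matrix indexed by the agents outside $S$, with $A^S_{uv}=1$ if $F_u\cap F_v\ne\emptyset$ and $0$ otherwise. Let $\rho_S$ be its largest eigenvalue, taken to be $0$ if $S$ contains all agents.

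**Theorem 2 (Overlap is necessary).** *For connected footprints and every set $S$ of agents, $1/K\le C(|S|+\rho_S)$. Consequently every strategy of load $\kappa$ satisfies*
$$
T_{\rm ave}(\epsilon)\ge\frac{c\,n^2}{\kappa\,(|S|+\rho_S)},\tag{4}
$$
*with an extra factor $\log\epsilon^{-1}$ if it is memoryless. These time bounds hold even if the agents in $S$ have disconnected footprints.*

*Proof.* Take an optimal flow and put $q_v=\mathbb P(v\in P)$. The matrix $N-qq^T$ is a covariance matrix, so $\|q\|^2\le K$. If two routes touch, then either one of them meets $S$ or they touch through two agents outside $S$. Lemma 4 and a union bound give
$$
\frac1{3486}\le2\sum_{v\in S}q_v+\sum_{u,v\notin S}A^S_{uv}q_uq_v\le2\sqrt{|S|K}+\rho_SK.
$$
Hence $(|S|+\rho_S)K\ge c$, and Theorem 1 gives the time bounds.

For the last claim, replace each footprint in $S$ by the whole torus. This preserves $\rho_S$ and every available strategy. ∎

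**Corollary 1.** *Consider connected footprints and a strategy of load $\kappa$.*

1. *If $E$ pairs overlap, the speed-up is at most $C\kappa\sqrt E$. Thus averaging in $O(n)$ slots at bounded load requires $E=\Omega(n^2)$.*
2. *If the agents can be ordered so that each overlaps at most $d$ later agents, the speed-up is at most $C\kappa\,d^{2/3}n^{1/3}$.*

*Proof.* The first part follows from $\rho_\emptyset\le1+\sqrt{2E}$.

For the second, put $\Delta=d^{1/3}n^{2/3}$ and let $S$ consist of the agents of degree greater than $\Delta$. There are at most $dn$ edges, so $|S|\le2dn/\Delta$. For any vector $y$ and any edge outside $S$ from an earlier agent $u$ to a later agent $v$,
$$
2y_uy_v\le\sqrt{\Delta/d}\;y_u^2+\sqrt{d/\Delta}\;y_v^2.
$$
Each agent occurs at most $d$ times as $u$ and at most $\Delta$ times as $v$. Summing gives $\rho_S\le1+2\sqrt{d\Delta}$, so $|S|+\rho_S\le5d^{2/3}n^{1/3}$. ∎

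### C. Upper bounds

We use the canonical path method [14] with edge lengths, as in Kahale [15]. Both the lengths and the contact rates come from the leading eigenvector of $N$.

**Theorem 3.** *Some memoryless strategy of load $1$ has $T_{\rm ave}(\epsilon)\le Cn^2K\log\epsilon^{-1}$.*

*Proof.* Take an optimal flow. Its matrix $N$ has positive entries, so there is a positive vector $\psi$ with $N\psi=K\psi$. Equivalently, $\mathbb E[\psi(P)\mathbf 1_{u\in P}]=K\psi_u$. Define
$$
w_{uv}=\frac{\mathbb E\big[\psi(P)\,\mathbf 1\{uv\text{ is an edge of }P\}\big]}{2K(\psi_u+\psi_v)}.
$$
A route has at most two edges at $u$, so $\sum_vw_{uv}\le1$. For the same reason, $\sum_{uv\in P}(\psi_u+\psi_v)\le2\psi(P)$. Cauchy–Schwarz along $P$ then gives
$$
(f_I-f_J)^2\le2\psi(P)\sum_{uv\in P}\frac{(f_u-f_v)^2}{\psi_u+\psi_v}.
$$
Taking expectations,
$$
\operatorname{Var}f\le2K\,\mathcal D_w(f).\tag{5}
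$$
Choose the pair $\{u,v\}$ with probability $w_{uv}/n$, and otherwise stay idle. This has load $1$ and gap at least $1/(4n^2K)$. Apply (2). ∎

This strategy requires the chosen pair to arrange a meeting. On a lattice covered by static agents, no arrangement is needed.

Write $y\simeq z$ if the sites $y,z$ are equal or adjacent, and let $\nu_y$ be the current number of agents at $y$. In *Metropolis gossip*, a uniformly chosen agent, located at $y$, picks one of the five sites $z\simeq y$ uniformly. With probability $\min\{1,\nu_z/\nu_y\}$ it averages with a uniformly chosen agent at $z$. A given agent at $y$ then calls a given agent at $z$ with probability $1/(5n\max\{\nu_y,\nu_z\})$, so the load is $2$.

**Theorem 4 (Independent motion suffices).** *Suppose that every site of a lattice torus of side at least $3$ has a static agent, and that the other agents have arbitrary connected regions. There are distributions $\mu_i$ on $R_i$ such that Metropolis gossip under agent-based mobility has $T_{\rm ave}(\epsilon)\le Cn^2K\log\epsilon^{-1}$.*

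*Proof.* Take $w$ from Theorem 3. For each overlapping pair, choose sites $s_{ij}\in R_i$ and $s_{ji}\in R_j$ with $s_{ij}\simeq s_{ji}$. Since $\sum_jw_{ij}\le1$, we can choose $\mu_i$ with
$$
\mu_i(y)\ge\sum_{j:\,s_{ij}=y}w_{ij}.
$$
Put $M_y=\sum_i\mu_i(y)$, which is at least $1$ because of the static agent. Given $f$, let $a_y$ and $V_y$ be its mean and variance under the weights $\mu_i(y)/M_y$. Summing over ordered pairs of sites, set
$$
\Phi=\sum_yM_yV_y+\sum_{y\simeq z}\min\{M_y,M_z\}(a_y-a_z)^2.
$$

Write $f_i-f_j=(f_i-a_{s_{ij}})+(a_{s_{ij}}-a_{s_{ji}})+(a_{s_{ji}}-f_j)$. The pairs with $(s_{ij},s_{ji})=(y,z)$ have total weight at most $\min\{M_y,M_z\}$. Hence $\mathcal D_w(f)\le3\Phi$.

Conditioned on two distinct agents being at $y$ and $z$, the mean of $\nu_y+\nu_z$ is at most $4+M_y+M_z\le3(M_y+M_z)$. By Jensen's inequality, the pair probabilities $p$ of Metropolis gossip satisfy
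$$
\begin{aligned}
\mathcal D_p(f)&\ge\frac1{15n}\sum_{y\simeq z}\sum_{i,j}\frac{\mu_i(y)\mu_j(z)}{M_y+M_z}(f_i-f_j)^2\\
&=\frac1{15n}\sum_{y\simeq z}\frac{M_yM_z}{M_y+M_z}\big(V_y+V_z+(a_y-a_z)^2\big)\ \ge\ \frac{\Phi}{30n}.
\end{aligned}
$$
Thus $\mathcal D_p\ge\mathcal D_w/(90n)$. Apply (5) and (2). ∎

## V. Examples revisited

### A. The torus

*1) Horizontal and local mobility.* Under horizontal mobility, a route between rows at distance $k$ contains at least $k$ agents. So (1) gives $K=\Omega(1)$, and the bound $\Omega(n^2)$ of [1] holds for every strategy of bounded load.

If each agent stays in a square of side $2m+1$ about its own site, then $\rho_\emptyset=O(m^2)$, and (4) gives $\Omega(n^2/m^2)$. This is within a factor $\log m$ of the upper bound in [1].

*2) Adding mobile agents.* In this subsection $n=L^2$ counts the static agents on the $L\times L$ torus. There are at most $2n$ agents in all, so this change of notation affects only constants.

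**Theorem 5.** *Let $1\le d\le m\le n$ and $\Lambda=\min\{m,d^{2/3}n^{1/3}\}$. Add at most $m$ mobile agents with connected regions, each overlapping at most $d-1$ other mobile agents.*

1. *For any such regions, every strategy of load $\kappa$ has $T_{\rm ave}(\epsilon)\ge cn^2/(\kappa\Lambda)$, with an extra factor $\log\epsilon^{-1}$ if it is memoryless.*
2. *For some such regions, standard gossip under uniform agent-based mobility has $T_{\rm ave}(\epsilon)\le C(n^2/\Lambda)\log\epsilon^{-1}$.*

*Proof.* If $S$ is the set of mobile agents, then $|S|+\rho_S\le m+5$.

The mobile agents whose regions contain a given site overlap pairwise, so there are at most $d$ of them. A static agent therefore overlaps at most $5d+4\le9d$ agents. Order the static agents first. The proof of Corollary 1 now gives another set $S$ with $|S|+\rho_S\le Cd^{2/3}n^{1/3}$. Theorem 2 proves the first part.

For the second part, assume $L\ge1000$, since smaller tori are covered by the constant. Put
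$$
h=\min\big\{\lfloor m/d\rfloor,\lfloor(n/d)^{1/3}\rfloor\big\},\qquad m'=hd,\qquad H=2h+2.
$$
Then $\Lambda/2\le m'\le m$, $H\le4h$, $h^2\le n/m'$ and $L\ge4H$. We construct $h$ nested winding lanes and place $d$ agents on each.

*The lanes.* Number the rows and columns from $0$. For $0\le b<\lfloor L/H\rfloor$, band $b$ consists of rows $bH,\dots,(b+1)H-1$. In this band, lane $k\in\{1,\dots,h\}$ runs from column $H-2k$ to column $L-2k$. It uses row $bH+2k$ if $b$ is even, and row $(b+1)H-2k$ if $b$ is odd. Its segments in bands $b$ and $b+1$ are joined vertically, at their right ends if $b$ is even and at their left ends if $b$ is odd.

Lanes $k<k'$ are at distance at least two. This is clear for parallel segments. The right joins of $k$ lie at least two columns to the right of lane $k'$, and the left joins of $k'$ lie at least two columns to the left of lane $k$. The remaining joins lie at least two rows from every horizontal segment of the other lane. No lane meets a boundary row or column. Thus mobile agents overlap only if they share a lane.

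*The blocks.* Add any leftover rows to the last band. Divide the columns into at least two intervals of lengths between $2H$ and $4H$. This cuts the lattice into $\ell$ rectangular blocks, each with sides at most $4H$ and at most $8H^2$ sites. In particular $\ell\ge n/(8H^2)$.

In every band, each lane covers columns $H,\dots,L-H$, so it has at least $H$ sites in every block. Its total size is therefore at least $n/(8H)$. Its size is also at most $(L/H)(L+2H)\le2n/H$.

*Contact rates.* The expected number of mobile agents at any site is at most $8dH/n\le32$. A static agent thus has a bounded expected number of neighbors, even when we condition on the position of one mobile agent. By Jensen's inequality, adjacent static agents exchange with probability at least $c/n$. Likewise, a mobile agent exchanges with each static agent on its lane with probability at least $cH/n^2$. Hence
$$
\mathcal D_p(f)\ge\frac cn\Big(\mathcal E_0+\frac Hn\mathcal E_1\Big).\tag{6}
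$$
Here $\mathcal E_0$ sums $(f_i-f_j)^2$ over adjacent static agents, and $\mathcal E_1$ sums $(f_a-f_i)^2$ over mobile agents $a$ and static agents $i$ on the lane of $a$.

*The variance.* Let $\bar f_\beta$ be the mean over the static agents in block $\beta$. A rectangular grid with sides at most $s$ has Laplacian gap at least $2-2\cos(\pi/s)\ge4/s^2$. Therefore
$$
R:=\sum_\beta\sum_{i\in\beta}(f_i-\bar f_\beta)^2\le4H^2\mathcal E_0.
$$
For each mobile agent $a$ and block $\beta$, sum the inequality
$$
(f_a-\bar f_\beta)^2\le2(f_a-f_i)^2+2(f_i-\bar f_\beta)^2
$$
over $H$ sites $i$ of the lane of $a$ in $\beta$. Each site is used by at most $d$ mobile agents, so
$$
\Sigma:=\sum_{a,\beta}(f_a-\bar f_\beta)^2\le\frac2H(\mathcal E_1+dR).
$$
If $\theta$ is the mean over the mobile agents, then
$$
\Sigma=\ell\sum_a(f_a-\theta)^2+m'\sum_\beta(\bar f_\beta-\theta)^2.
$$
Since $1/\ell\le8H^2/m'$, the sum over all agents satisfies
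$$
\sum_v(f_v-\theta)^2\le R+\frac{8H^2}{m'}\Sigma\le65R+\frac{16H}{m'}\mathcal E_1\le\frac{Cn}{m'}\Big(\mathcal E_0+\frac Hn\mathcal E_1\Big).
$$
The last step uses $H^2\le16n/m'$. Comparison with (6) gives $g\ge cm'/n^2$, and (2) finishes the proof. ∎

For $m\le n^{1/3}$, agents on separate lanes are thus as effective, up to a constant, as $m$ fully mobile agents. Beyond that point, keeping a speed-up of order $m$ requires $d=\Omega(m^{3/2}/\sqrt n)$.

### B. Random geometric graphs

Place $n$ static agents uniformly, with communication radius $\Theta(\sqrt{\log n/n})$. With high probability their overlap graph has maximum degree $O(\log n)$. Add $m\le n$ agents with arbitrary mobility and take these as $S$. On the same event, (4) shows that every strategy of bounded load has
$$
T_{\rm ave}(\epsilon)=\Omega\Big(\frac{n^2}{m+\log n}\Big).
$$

## VI. Discussion and future directions

Both connectedness and two-dimensionality are needed. Take a cubic expander, place its vertices far apart, and let each edge be an agent that can visit only its two endpoints. The overlap graph is a $4$-regular expander, so $\rho_\emptyset=5$, and (1) gives $K=\Omega(\log^2n/n)$. Yet uniformly chosen overlapping pairs average in $O(n\log\epsilon^{-1})$ slots. So Theorems 1 and 2 both fail for regions with two components. They also fail in three dimensions, where thin tubes connect each region without creating new overlaps.

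Theorems 1 and 3 determine the best time permitted by the regions. A particular choice of the $\mu_i$ may be slower, and the upper bounds, like those of [1], do not charge for travel time. It would be useful to know how $K$ changes under a speed limit. It would also be interesting to know whether overlap limits path averaging and other methods that go beyond pairwise means.

## Appendix

We first replace the footprints by vertex sets. Choose a point in each footprint and in each nonempty intersection of two footprints. Join the chosen points of $F_i$ by polygonal arcs inside $F_i$. Take a triangulation $G_0$ of the torus in which these points are vertices and these arcs are unions of edges.

Let $U_i$ consist of the chosen points of $F_i$ and the vertices on its arcs. Then $U_i$ is connected in $G_0$, and $U_i$ meets $U_j$ exactly when $F_i$ meets $F_j$. For a route $P$, the set $U(P)=\bigcup_{i\in P}U_i$ is connected. Two routes touch exactly when these sets meet.

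*Proof of Lemma 3.* The statement is an analogue of the fundamental cycle separator of Lipton and Tarjan [16]. Our routes may cross, so we use a filling argument modulo two, of the kind used by Gromov [17].

Choose $z_i\in U_i$. After subdividing faces, which keeps all existing edges, we can assign distinct faces $\tau_i\ni z_i$ to the agents. The *weight* of a set of faces is the number of the $\tau_i$ it contains. Call a vertex *covered* if it belongs to some $U_i$.

For each vertex $z$, choose a walk $\gamma_z$ from $z_o$ to $z$ whose covered vertices lie in a single set $U(P_i)$. To do so, take a covered vertex nearest to $z$, say in $U_i$. Walk to it inside $U(P_i)$, and continue along a shortest path to $z$.

Work with chains over $\mathbb F_2$. For an edge $e=yz$, the chain $Z_e=\gamma_y+e+\gamma_z$ is a cycle whose covered vertices lie in at most two of the sets $U(P_i)$. For each face $\tau$,
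$$
\sum_{e\in\tau}Z_e=\partial\tau.\tag{7}
$$

The first homology of the torus has dimension two. Choose at most two of the cycles $Z_e$ whose classes form a basis for the span of all their classes. Obtain $Z'_e$ by adding to $Z_e$ the unique combination of the chosen cycles that has the same class. Then $Z'_e$ is a boundary, and its covered vertices lie in at most six sets $U(P_i)$. The correction is linear in the class and $\partial\tau$ has class zero, so (7) also holds for the $Z'_e$.

Each $Z'_e$ bounds exactly two sets of faces, which are complementary. Suppose that for every $e$ one of them, $D_e$, has weight less than $k/4$. By (7), the chain $\tau+\sum_{e\in\tau}D_e$ has zero boundary, so it is empty or consists of all faces. Its weight is less than $1+3k/4\le k$, so it is empty. Sum over $\tau$. Every edge lies in two faces, so we obtain $\sum_\tau\tau=0$, a contradiction.

Hence both sides of some $Z'_e$ have weight at least $k/4$. Partition the agents into $X,Y$ according to the side containing $\tau_i$. Let $Q$ be a route from $i\in X$ to $j\in Y$.

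All faces at a vertex not on $Z'_e$ lie on the same side, and adjacent vertices share a face. Since $U(Q)$ connects $z_i$ to $z_j$, it must contain a vertex of $Z'_e$. That vertex is covered, so it lies in one of the six sets associated with $Z'_e$. Thus $Q$ touches the corresponding route. ∎

*Proof of Lemma 4.* Subdivide every edge of the complete graph $K_8$ twice, a device used by Korhonen and Lokshtanov [18]. The resulting graph has $84$ edges, and hence $3486$ pairs of edges. Orient its edges and assign independent uniform agents to its vertices. For each edge, independently draw a route from the flow conditioned on the assigned endpoints.

Edges with no common endpoint receive independent samples from the flow. If the touching probability were less than $1/3486$, there would be an outcome in which no two such routes touch. Fix that outcome.

For each original vertex $a$, let $B_a$ be the union of the sets $U(P)$ over the seven edges at $a$. These eight sets are connected and pairwise disjoint. The middle edge between $a$ and $b$ gives a connected set that meets $B_a$ and $B_b$, but no other $B_{a'}$ and no other middle set. Inside it, choose a shortest path from $B_a$ to $B_b$.

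These sets and paths form a $K_8$ minor of $G_0$. This is impossible, because by Euler's formula a simple toroidal graph on eight vertices has at most $24$ edges. ∎
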